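# Maximizing 0–1 Ranking Metrics at the Rate of Smooth Losses in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

AUROC, partial AUROC and the area under the precision–recall curve are standard metrics for imbalanced data. They are built from 0–1 comparisons of scores, so existing algorithms replace them by surrogate losses, and the convergence guarantees apply only to the surrogates. We study the population metrics themselves, for nonconvex models with Lipschitz score densities. We propose FedROC, a federated algorithm that finds an $\varepsilon$-stationary point of a general weighted area under the ROC curve. With $N\le1/\varepsilon$ arbitrarily heterogeneous workers, it uses $\tilde O(N^{-1}\varepsilon^{-3})$ samples per worker and $O(\varepsilon^{-2})$ communication rounds, in any dimension. Smoothing the indicator and applying known variance reduction gives $O(\varepsilon^{-4})$ samples. We prove lower bounds that match our sample complexity up to logarithmic factors and our communication complexity up to a constant. We also show that 0–1 classification accuracy is strictly harder than AUROC: its one-pass complexity is $\Theta(\varepsilon^{-5})$.

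## 1 Introduction

In medical screening, fraud detection and retrieval, a model is judged by how well it ranks positive examples above negative ones. The usual metrics are the area under the ROC curve (AUROC) [3, 4], partial AUROC [7, 8] and the area under the precision–recall curve (AUPRC) [6].

The data for these tasks are often held by different institutions, which calls for federated learning (FL). Ranking is difficult in FL because the two examples being compared may belong to different workers. For the square surrogate of AUROC, a minimax reformulation removes the pairs [3, 4]. Wu et al. [1] solve that problem with $O(N^{-1}\varepsilon^{-3})$ samples per worker and $O(\varepsilon^{-2})$ rounds.

A stationary point of a surrogate need not be stationary for the metric, so we work with the metric directly. Worker $i\in[N]$ draws labelled examples $\xi$ from $\mathcal D_i$. The pooled distribution is $\mathcal D=\frac1N\sum_i\mathcal D_i$. A model $x\in\mathbb R^d$ assigns scores $h(x;\xi)\in[0,1]$. Let $R_x^+(s)$ and $R_x^-(s)$ be the true and false positive rates under $\mathcal D$ of the rule $h>s$. We consider

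$$
\max_{x\in\mathbb R^d}\Big\{F(x)=\mathbb E\big[\omega\big(R_x^+(h^+),R_x^-(h^-)\big)\,\mathbf 1\{h^+>h^-\}\big]\Big\},\tag{1}
$$

where $h^+$ and $h^-$ are the scores of independent positive and negative examples. Thus $F$ is the area under the ROC curve weighted by $\omega$, and $\omega\equiv1$ gives AUROC.

Even when $F$ is smooth, its empirical version is piecewise constant and has no useful gradient. Smoothing the indicator produces gradients whose variance and Lipschitz constant diverge as the smoothing is removed. This leads to the following question.

> **Can problem (1) be solved without a surrogate, at the sample and communication cost of a smooth loss?**

We show that it can, up to logarithmic factors. Our contributions are as follows.

1) **Ranking metrics.** FedROC finds an $\varepsilon$-stationary point of (1) with $\tilde O(N^{-1}\varepsilon^{-3})$ samples per worker and $O(\varepsilon^{-2})$ rounds. This covers AUROC, one-way and two-way partial AUROC, and AUPRC above any fixed recall level. It needs no bound on heterogeneity.

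2) **Lower bounds.** Already for AUROC, every dimension-free randomized algorithm needs $\Omega(\varepsilon^{-3})$ evaluations in total and $\Omega(\varepsilon^{-2})$ rounds. This holds even with data reuse and local updates.

3) **Classification accuracy.** Under the same assumptions, stationarity of the 0–1 accuracy needs $\Omega(\varepsilon^{-4})$ evaluations, even when the accuracy is smooth. For one-pass algorithms and smooth accuracy the complexity is $\Theta(\varepsilon^{-5})$.

## 2 Related Works

### 2.1 Single-Machine Optimization of Ranking Metrics

**Surrogate losses.** The minimax form of the square surrogate is due to [3] and was extended to deep models in [4]. Surrogates of AUPRC and partial AUROC lead to compositional or difference-of-convex problems [6, 7, 8]. All of these guarantees concern a continuous pairwise loss.

**The 0–1 metrics.** Clémençon et al. [9] prove generalization bounds for maximizers of rank statistics and their smoothed versions, assuming twice differentiable score densities. In fixed dimension, the maximum rank correlation estimator converges at rate $n^{-1/2}$ [10], while the maximizer of empirical accuracy converges at rate $n^{-1/3}$ [11]. These results are about global maximizers and do not bound the cost of optimization.

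We know of no published oracle complexity for stationarity of (1). A baseline comes from smoothing the indicator at width $\tau$. For AUROC, the gradient computed from one pair then has bias $O(\tau^2)$ and variance $O(\tau^{-1})$. For smooth scores its mean-square smoothness constant is $O(\tau^{-3/2})$. With $\tau=\sqrt\varepsilon$, the bound for SGD [13] becomes $O(\varepsilon^{-4.5})$, and the bound for SPIDER [14] becomes $O(\varepsilon^{-4})$.

**Table 1.** Complexity of finding an $\varepsilon$-stationary point of the stated objective. Samples are per worker. Here $\kappa$ is a condition number and $n_i$ is the number of positives on worker $i$.

| Objective | Algorithm | Reference | Sample | Communication |
|---|---|---|---|---|
| Square surrogate | FedSGDA-M | [1] | $O(\kappa^3N^{-1}\varepsilon^{-3})$ | $O(\kappa^2\varepsilon^{-2})$ |
| Pairwise surrogate | FeDXL1 | [5] | $O(N^{-1}\varepsilon^{-4})$ | $O(\varepsilon^{-3})$ |
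| Compositional surrogate | FeDXL2 | [5] | $O(\max_in_i\,\varepsilon^{-4})$ | not compared |
| 0–1 AUROC | Smoothing + SGD | [13]ᵃ | $O(\varepsilon^{-4.5})$ | single machine |
| 0–1 AUROC | Smoothing + SPIDER | [14]ᵃ | $O(\varepsilon^{-4})$ | single machine |
| 0–1 weighted ROC area | FedROC | This paper | $\tilde O(N^{-1}\varepsilon^{-3})$ | $O(\varepsilon^{-2})$ |
| 0–1 AUROC | Lower bound | This paper | $\Omega(N^{-1}\varepsilon^{-3})$ | $\Omega(\varepsilon^{-2})$ |
| 0–1 accuracy | Best one-pass method | This paper | $\Theta(N^{-1}\varepsilon^{-5})$ | $O(\varepsilon^{-2})$ |

ᵃ Obtained by the substitution above, and not stated in the cited paper.

### 2.2 Distributed/Federated Optimization

Wu et al. [1] give two federated minimax algorithms. FedSGDA+ updates the dual variable against a frozen snapshot of the model, following [2], and adds a server step size. FedSGDA-M keeps recursive variance-reduced estimators for both the primal and the dual variable. FeDXL [5] handles general pairwise surrogates by exchanging the scores of individual examples.

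**Relation to Existing Works.** Our starting point is [1]: track a low-dimensional dual variable with its own recursive estimator, and compare against frozen snapshots of the model. We replace the scalar dual variable by a histogram of scores, and we keep snapshots at all dyadic time scales.

Nested snapshots are due to [15], and binary-tree versions appear in private optimization [16, 17]. The allocation of samples across scales is that of multilevel Monte Carlo [18]. It is classical that integrating a rough density estimate can restore a parametric rate [12]. The new step in our upper bound is Lemma B.2, which gives a deterministic estimate of this kind for discontinuous weights and non-monotone estimates of the rates. It therefore holds along an adaptively chosen trajectory.

The lower bounds use a chain in the style of [19], the gate of [20], parallel chains as in [14], and the odd–even split of [21]. The instance in [20] has sample values and gradients that grow as $\varepsilon\to0$, so it cannot serve as a score. Ours is bounded. For accuracy, it hides all new information in a narrow window around the threshold.

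## 3 Algorithms and Convergence Analysis

**Notation.** The label of $\xi$ is $c(\xi)\in\{+,-\}$. The class priors $\pi_\pm$ under $\mathcal D$ are known, as in [1], and $\pi=\min\{\pi_+,\pi_-\}$. We write $\mathbb E_\xi$ for expectation over $\xi\sim\mathcal D$, and $\mathbb E^c$ for expectation conditional on label $c$. A random point $x$ is *$\varepsilon$-stationary* for $F$ if $\mathbb E\|\nabla F(x)\|\le\varepsilon$. One constant $M\ge1$ is used in all assumptions. The letter $C$ and the notation $O(\cdot)$ hide factors that depend only on $M$, and polynomially so.

**Assumption 3.1 (Score).** The score $h(\cdot;\xi)$ is $M$-Lipschitz. One *evaluation* returns $h(x;\xi)$ and a vector $\nabla h(x;\xi)$ of norm at most $M$. For each $x$, this vector is the gradient for almost every $\xi$. For both labels $c$,

$$\mathbb E^c\|\nabla h(x;\xi)-\nabla h(x';\xi)\|\le M\|x-x'\|.$$

This first-moment form of smoothness appears in [1, 22] and is weaker than mean-square smoothness. It permits kinks, such as those of a ReLU unit whose input has a bounded density.

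**Assumption 3.2 (Score densities).** For each $x$ and $c$ there are functions $p_x^c:[0,1]\to\mathbb R$ and $j_x^c:[0,1]\to\mathbb R^d$, bounded by $M$ and $M$-Lipschitz, such that for all bounded measurable $\varphi$,

$$\mathbb E^c\varphi(h)=\int_0^1\varphi\,p_x^c\,ds,\qquad \mathbb E^c[\varphi(h)\nabla h]=\int_0^1\varphi\,j_x^c\,ds.$$

Thus $p_x^c$ is the score density, and $j_x^c(s)=p_x^c(s)\,\mathbb E^c[\nabla h\mid h=s]$. In particular $\|j_x^c\|\le Mp_x^c$. The densities may vanish.

A sufficient condition is the *additive form*, similar to the normalization used in rank estimation [10]. Suppose $h=\zeta+h_0(x;\xi')$, where the feature $\zeta$ has a uniformly bounded and Lipschitz conditional density $\varrho(\cdot\mid\xi')$ on $\mathbb R$, given the rest $\xi'$ of the example. Then

$$p_x^c(s)=\mathbb E^c\varrho(s-h_0\mid\xi'),\qquad j_x^c(s)=\mathbb E^c[\varrho(s-h_0\mid\xi')\nabla h_0],$$

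and both are bounded and Lipschitz.

### 3.1 Weighted ROC Problems

**Assumption 3.3 (Weight).** There is a signed measure $\nu$ on $[0,1]^2$ of total variation at most $M$ such that

$$\omega(\alpha,\beta)=\int\mathbf 1\{\alpha\le\alpha_0,\ \beta\le\beta_0\}\,d\nu(\alpha_0,\beta_0).$$

This formula defines $\omega$ on all of $\mathbb R^2$. The class contains every $C^2$ function multiplied by the indicator of a half-open rectangle. It includes the following metrics.

- AUROC has $\omega=1$.
- One-way partial AUROC has $\omega=\mathbf 1\{\beta_1<\beta\le\beta_2\}$.
- Two-way partial AUROC has $\omega=\mathbf 1\{\alpha>\alpha_1,\ \beta\le\beta_2\}$.
- AUPRC over recalls above $\alpha_1>0$ equals $F$ plus a constant for $\omega=-\mathbf 1\{\alpha>\alpha_1\}\,\partial_\beta P$. Here $P=\pi_+\alpha/(\pi_+\alpha+\pi_-\beta)$ is the precision.

We first remove the pairs from the gradient. For a pair $R=(R^+,R^-)$ of continuous, piecewise $C^1$ functions on $[0,1]$, put $p^c=-(R^c)'$ and define $Y[R]$ by

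$$Y^+[R]=\omega(R^+,R^-)\,p^-,\qquad Y^-[R]=-\omega(R^+,R^-)\,p^+.$$

For a pair of functions $y=(y^+,y^-)$, let

$$g(x,y;\xi)=\pi_{c(\xi)}^{-1}\;y^{c(\xi)}\big(h(x;\xi)\big)\,\nabla h(x;\xi).$$

Lemma B.4 shows that $\nabla F(x)=\mathbb E_\xi\,g(x,y^*(x);\xi)$, where $y^*(x)=Y[R_x]$. So $y$ plays the role of the dual variable: once it is known, the gradient is an average over single examples.

We estimate $R_x$ on a grid with $K$ bins, using the statistic

$$\phi(x;\xi)_{c,k}=\pi_c^{-1}\,\mathbf 1\{c(\xi)=c,\ h(x;\xi)>k/K\},\qquad c\in\{+,-\},\ 0\le k\le K.$$

Let $T=2^J$ with $J\ge1$. For $1\le t<T$, let $\ell_t$ be the largest power of two dividing $t$. The *snapshot* of iteration $t$ is iteration $\tilde t=t-\ell_t$. For $t=0$, set $\ell_0=T$ and read every term indexed by $\tilde t$ as zero.

---

**Algorithm 1: FedROC**

**Input:** $T$, step size $\eta$, number of bins $K$, batch sizes $b_t$, and $x_0=0$.

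**For** $t=0,\dots,T-1$:

1. **Dual update.** The server broadcasts $x_t$. Each worker draws $b_t$ fresh examples. With $\operatorname{avg}$ denoting the average over all $Nb_t$ examples, the server forms
$$v_t=v_{\tilde t}+\operatorname{avg}\big[\phi(x_t;\xi)-\phi(x_{\tilde t};\xi)\big].$$
2. The server broadcasts $v_t$. Let $\hat R_t^c$ be the linear interpolation of the values $(v_t)_{c,k}$ at the points $k/K$. Set $y_t=Y[\hat R_t]$.
3. **Primal update.** Each worker draws another $b_t$ fresh examples, and the server forms
$$u_t=u_{\tilde t}+\operatorname{avg}\big[g(x_t,y_t;\xi)-g(x_{\tilde t},y_{\tilde t};\xi)\big].$$
4. **Server update.** Set $x_{t+1}=x_t+\eta\,u_t/\|u_t\|$, with $0/0=0$.

**Output:** a uniformly random element of $\{x_t\}_{t<T}$.

---

Workers send only their local averages. At most $J+1$ snapshots need to be stored at any time.

**Theorem 3.4.** *Suppose Assumptions 3.1–3.3 hold. Run Algorithm 1 with*

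$$\eta=T^{-1/2},\qquad K=\lceil\eta^{-1/2}\rceil,\qquad b_t=\Big\lceil\frac{\ell_tJ^2}{\pi N\eta}\Big\rceil.$$

*Then $F$ has a $C$-Lipschitz gradient, and*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(x_t)\|\le\frac C{\sqrt T}.$$

*Each worker draws at most $2T+(J+2)J^2T^{3/2}/(\pi N)$ examples and evaluates each of them at most twice.*

The histogram estimates the densities only to accuracy $\sqrt\eta$, while the gradient is needed to accuracy $\eta$. Two facts close this gap. First, the bias of $g$ is controlled by the error in the *cumulative* rates, which is $O(\eta)$. Second, the density error enters the variance through its square, which is again $O(\eta)$. This is the same order as the variance caused by moving the model one step.

**Corollary 3.5.** *With $T=\Theta(\varepsilon^{-2})$, FedROC returns an $\varepsilon$-stationary point of $F$ in $O(\varepsilon^{-2})$ rounds, using*

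$$O\Big(\varepsilon^{-2}+\frac{\log^3(1/\varepsilon)}{\pi N\varepsilon^3}\Big)$$

*samples per worker. Each message contains $O(d+\varepsilon^{-1/2})$ numbers.*

**Remark 3.6 (Complexity).** The speedup in $N$ is linear for $N\le1/\varepsilon$. Given $T$, the parameters do not depend on $M$. All assumptions concern the pooled distribution, so a worker may hold a single class.

### 3.2 Lower Bounds for AUROC

An algorithm may be randomized. It learns about $h$ through evaluations, at points of its choice, on any examples it has drawn. In one *round*, each worker makes adaptive evaluations on its own examples, and then all information is shared through the server.

We call an algorithm *dimension-free* if its number of evaluations, and the norms of the points it queries or returns, have bounds that do not depend on $d$. The bounds may depend arbitrarily on $\varepsilon$ and $N$. FedROC is dimension-free.

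**Theorem 3.7.** *There are universal constants $M$ and $c_0>0$ such that the following holds for $\varepsilon\le c_0$. Suppose a dimension-free algorithm returns an $\varepsilon$-stationary point of AUROC on every instance that satisfies Assumptions 3.1 and 3.2 with $\pi=1/2$. Then, in the worst case:*

*(a) it makes at least $c_0\varepsilon^{-3}$ evaluations in total;*

*(b) if $N\ge2$, it uses at least $c_0\varepsilon^{-2}$ rounds.*

### 3.3 Classification Accuracy Problems

The accuracy of the rule $h>1/2$ is

$$\operatorname{Acc}(x)=\pi_+R_x^+(1/2)+\pi_-\big(1-R_x^-(1/2)\big).$$

An algorithm is *one-pass* if it chooses all the points at which an example will be evaluated before drawing that example. This is the model of [20]. It contains SGD, SPIDER, FedSGDA-M and FedROC.

**Theorem 3.8.** *Consider the instances that satisfy Assumptions 3.1 and 3.2 and for which $\nabla\operatorname{Acc}$ is $M$-Lipschitz.*

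*(a) A dimension-free one-pass algorithm finds an $\varepsilon$-stationary point of $\operatorname{Acc}$ with $O(\varepsilon^{-2}+N^{-1}\varepsilon^{-5})$ evaluations per worker and $O(\varepsilon^{-2})$ rounds.*

*(b) There are universal constants $M$ and $c_0>0$ such that, for $\varepsilon\le c_0$, every dimension-free algorithm for this task needs $c_0\varepsilon^{-4}$ evaluations in total. If it is one-pass, it needs $c_0\varepsilon^{-5}$.*

**Remark 3.9 (Complexity).** The gradient of accuracy depends on $j_x^\pm$ at a single threshold, while the gradient of AUROC integrates over all thresholds. For one-pass algorithms this difference costs a factor of about $\varepsilon^{-2}$.

**Limitation.** Our guarantees concern stationarity of population metrics. They do not give global optimality, and Assumption 3.2 excludes distributions with finite support. A factor $\log^3(1/\varepsilon)$ separates our bounds for AUROC. The AUPRC result excludes recalls near zero, where the weight is unbounded. For accuracy with data reuse, the exponent is only known to lie between $4$ and $5$. We report no experiments.

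## 4 Conclusion

Under Lipschitz score densities, weighted areas under the ROC curve can be optimized without a surrogate. FedROC reaches an $\varepsilon$-stationary point with $\tilde O(N^{-1}\varepsilon^{-3})$ samples per worker and $O(\varepsilon^{-2})$ rounds, and both exponents are optimal. The same rate is impossible for classification accuracy, whose one-pass complexity is $\Theta(\varepsilon^{-5})$.

## A Preliminary Results

**Lemma A.1 (Freedman [23]).** *Let $S$ be a sum of martingale differences, each at most $B$ in absolute value, whose conditional variances sum to at most $\sigma^2$ almost surely. Then*

$$\Pr(|S|\ge z)\le2\exp\Big(-\frac{z^2}{2\sigma^2+2Bz/3}\Big).$$

**Lemma A.2 (as in [24]).** *Let $|f|\le M$, let $\nabla f$ be $L$-Lipschitz, and let $x_{t+1}=x_t+\eta u_t/\|u_t\|$. Then*

$$\frac1T\sum_{t<T}\|\nabla f(x_t)\|\le\frac{2M}{\eta T}+\frac{L\eta}2+\frac2T\sum_{t<T}\|u_t-\nabla f(x_t)\|.$$

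*Proof.* For all vectors $a$ and $u$, including $u=0$, we have $\langle a,u/\|u\|\rangle\ge\|a\|-2\|u-a\|$. Hence

$$f(x_{t+1})-f(x_t)\ge\eta\|\nabla f(x_t)\|-2\eta\|u_t-\nabla f(x_t)\|-L\eta^2/2.$$

Sum over $t$. ∎

**Lemma A.3.** *If every worker draws $b$ independent examples, then $\operatorname{avg}X(\xi)$ has mean $\mathbb E_\xi X$ and variance at most $\mathbb E_\xi\|X\|^2/(Nb)$.*

*Proof.* The mean is $\frac1N\sum_i\mathbb E_{\mathcal D_i}X$. By independence, the variance is at most $(Nb)^{-2}\sum_ib\,\mathbb E_{\mathcal D_i}\|X\|^2$. ∎

## B FedROC for Weighted ROC Problems

### B.1 Important Conclusions

**Lemma B.1.** *Let $r=\|x-x'\|$. For each label $c$ and threshold $s$:*

*(1) $\mathbb E^c\big|\mathbf 1\{h(x;\xi)>s\}-\mathbf 1\{h(x';\xi)>s\}\big|\le2M^2r$.*

*(2) The map $(x,s)\mapsto R_x^c(s)$ is $C^1$, with $\nabla_xR_x^c(s)=j_x^c(s)$. Moreover,*

$$\|R_x^c-R_{x'}^c\|_\infty\le Mr,\qquad\|p_x^c-p_{x'}^c\|_\infty\le M\min\{1,r\}.$$

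*Proof.* (1) The indicators differ only if $|h(x;\xi)-s|\le Mr$, and the score density is at most $M$.

(2) For continuous $\varphi$ we have $\int\varphi R_x^c\,ds=\mathbb E^c\int_0^{h(x;\xi)}\varphi\,ds$. By dominated convergence, the gradient of this expression in $x$ is $\mathbb E^c[\varphi(h)\nabla h]=\int\varphi j_x^c\,ds$. Assumption 3.1 makes this gradient continuous in $x$.

If $\varphi$ is a probability density supported within $\tau$ of $s$, then $\int\varphi j_x^c$ is within $M\tau$ of $j_x^c(s)$, uniformly in $x$. Hence $j_x^c(s)$ is continuous in $x$. It is also $M$-Lipschitz in $s$, so it is jointly continuous.

Integrate the gradient along $x_\lambda=x+\lambda(x'-x)$. Since $\varphi$ is arbitrary,

$$R_{x'}^c(s)-R_x^c(s)=\int_0^1\langle j_{x_\lambda}^c(s),x'-x\rangle\,d\lambda.$$

The right side is bounded by $Mr$ and is $Mr$-Lipschitz in $s$. Together with $0\le p\le M$, this gives both inequalities. The partial derivatives $j_x^c(s)$ and $-p_x^c(s)$ are then jointly continuous. ∎

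**Lemma B.2 (Error in the dual variable).** *Fix $x$, and let $y=Y[R_x]$. Let $\hat R$ be any pair of continuous, piecewise $C^1$ functions, not necessarily monotone, such that for both labels*

$$\|\hat R^c-R_x^c\|_\infty\le\delta,\qquad\|\hat p^c-p_x^c\|_\infty\le\mu.$$

*Then $\hat y=Y[\hat R]$ satisfies*

$$\big\|\mathbb E_\xi[g(x,\hat y;\xi)-g(x,y;\xi)]\big\|\le C(1+\mu)\delta,\tag{2}$$

$$\mathbb E_\xi\|g(x,\hat y;\xi)-g(x,y;\xi)\|^2\le C(\delta+\mu^2)/\pi.\tag{3}$$

*Proof.* We drop the subscript $x$. The vector in (2) is $\sum_c\int(\hat y^c-y^c)j^c$. The left side of (3) is at most $M^2\pi^{-1}\sum_c\int(\hat y^c-y^c)^2p^c$.

The map $Y$ is linear in $\nu$. By the triangle inequality, in $\mathbb R^d$ and in $L^2(p^c)$, it suffices to treat a unit mass at $(\alpha_0,\beta_0)$. By symmetry we take $c=+$.

Let $I_+=\mathbf 1\{R^+\le\alpha_0\}$ and $I_-=\mathbf 1\{R^-\le\beta_0\}$, and define $\hat I_\pm$ from $\hat R$ in the same way. Then $y^+=I_+I_-p^-$ and $\hat y^+=\hat I_+\hat I_-\hat p^-$. The indicators $I_+$ and $\hat I_+$ differ only where $|R^+-\alpha_0|\le\delta$. Substituting $\alpha=R^+(s)$, and arguing likewise for the negative class, gives

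$$\int|\hat I_+-I_+|\,p^+\le2\delta,\qquad\int|\hat I_--I_-|\,p^-\le2\delta.\tag{4}$$

*Proof of (3).* Write

$$\hat y^+-y^+=\hat I_+\hat I_-(\hat p^--p^-)+(\hat I_+\hat I_--I_+I_-)p^-.$$

By (4),

$$\int(\hat y^+-y^+)^2p^+\le2\mu^2+2\int\big(|\hat I_+-I_+|+|\hat I_--I_-|\big)(p^-)^2p^+\le2\mu^2+8M^2\delta.$$

*Proof of (2).* Let $e=\min\{R^-,\beta_0\}-\min\{\hat R^-,\beta_0\}$. This function is Lipschitz, and $|e|\le\delta$. The derivative of a Lipschitz function vanishes almost everywhere on each level set, so $e'=\hat I_-\hat p^--I_-p^-$ almost everywhere. Therefore

$$\hat y^+-y^+=(\hat I_+-I_+)\hat I_-\hat p^-+I_+e'.$$

Integrate against $j^+$. By $\|j^+\|\le Mp^+$ and (4), the first term contributes at most $2M(M+\mu)\delta$.

For the second term, $I_+$ is the indicator of an interval $[s_0,1]$, because the true rate $R^+$ is monotone. Integration by parts gives

$$\Big\|\int_{s_0}^1e'j^+\Big\|=\Big\|\big[e\,j^+\big]_{s_0}^1-\int_{s_0}^1e\,(j^+)'\Big\|\le3M\delta.\qquad∎$$

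Write $g^*(x;\xi)=g(x,y^*(x);\xi)$ and $\bar g(x)=\mathbb E_\xi g^*(x;\xi)$.

**Lemma B.3 (Moving the model).** *With $r=\|x-x'\|$,*

$$\|\bar g(x)-\bar g(x')\|\le Cr,\qquad\mathbb E_\xi\|g^*(x;\xi)-g^*(x';\xi)\|^2\le\frac{Cr}\pi,\qquad\mathbb E_\xi\|g^*(x;\xi)\|^2\le\frac C\pi.$$

*Proof.* The last bound follows from $|y^{*}|\le M^2$.

For the other two, put $y=y^*(x')$ and pass through $g(x,y;\xi)$. Lemma B.2 applies with $\hat R=R_{x'}$, $\delta=Mr$ and $\mu=M\min\{1,r\}$. Since $\mu^2\le M^2r$, the difference $g^*(x;\xi)-g(x,y;\xi)$ obeys both bounds.

It remains to treat

$$\Delta^c=y^c(h(x;\xi))\nabla h(x;\xi)-y^c(h(x';\xi))\nabla h(x';\xi).$$

For a unit mass $\nu$, the function $y^c$ is the indicator of some $[s_0,1]$ times an $M$-Lipschitz function bounded by $M$. Lemma B.1(1) gives

$$\mathbb E^c|y^c(h(x;\xi))-y^c(h(x';\xi))|\le M^2r+2M^3r.$$

Together with Assumption 3.1, this yields $\mathbb E^c\|\Delta^c\|\le Cr$. Integrating over $\nu$ extends the bound to general weights. Since $\|\Delta^c\|\le C$, we also have $\mathbb E^c\|\Delta^c\|^2\le Cr$. Summing over $c$, with the weights $\pi_c^{-1}$ for the second moment, completes the proof. ∎

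**Lemma B.4 (Gradient formula).** *We have $\nabla F=\bar g$. In particular, $\nabla F$ is $C$-Lipschitz.*

*Proof.* First let $\omega$ be any smooth function on $[0,1]^2$, and put $\Omega(\alpha,\beta)=\int_0^\alpha\omega(\alpha',\beta)\,d\alpha'$. Conditioning on $h^-=s$ in (1) gives

$$F(x)=\int_0^1\Omega\big(R_x^+(s),R_x^-(s)\big)\,p_x^-(s)\,ds.$$

Let $x_\lambda=x+\lambda(x'-x)$. By Lemma B.1, the map $(\lambda,s)\mapsto(R_{x_\lambda}^+(s),R_{x_\lambda}^-(s))$ is $C^1$ on the unit square. It is constant on each of the edges $s=0$ and $s=1$. Stokes' theorem for the form $\Omega\,d\beta$ gives

$$F(x')-F(x)=\int_0^1\!\!\int_0^1\omega(R^+,R^-)\big(p^-\,\partial_\lambda R^+-p^+\,\partial_\lambda R^-\big)\,ds\,d\lambda,\tag{5}$$

where the integrand is evaluated at $(x_\lambda,s)$.

Each side of (5) is the integral of $\omega$ against a finite signed measure on $[0,1]^2$ that does not depend on $\omega$. The two measures agree on smooth functions, so they are equal. Thus (5) holds for every bounded Borel $\omega$.

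Substituting $\partial_\lambda R^c=\langle j_{x_\lambda}^c,x'-x\rangle$ gives

$$F(x')-F(x)=\int_0^1\langle\bar g(x_\lambda),x'-x\rangle\,d\lambda.$$

Since $\bar g$ is Lipschitz by Lemma B.3, it is the gradient of $F$. ∎

The *ancestors* of $t$ are $t$, its snapshot, the snapshot of that, and so on down to $0$. Each step clears one binary digit, so there are at most $J+1\le2J$ ancestors. For every iteration $a$,

$$\|x_a-x_{\tilde a}\|\le\eta\ell_a\ \ (a\ge1),\qquad\eta\ell_0\ge1,\qquad\frac1{Nb_a}\le\frac{\pi\eta}{\ell_aJ^2}.\tag{6}$$

**Lemma B.5 (Dual estimator).** *Let $Z_t=1+\eta^{-1}\max_{c,k}|(v_t)_{c,k}-R_{x_t}^c(k/K)|$. Then $\mathbb EZ_t^2\le C$, and*

$$\|\mathbb E_\xi g(x_t,y_t;\xi)-\nabla F(x_t)\|\le CZ_t^2\eta,\qquad\mathbb E_\xi\|g(x_t,y_t;\xi)-g^*(x_t;\xi)\|^2\le\frac{CZ_t^2\eta}\pi.\tag{7}$$

*Proof.* Fix $c$ and $k$, and let $X_a(\xi)=\phi(x_a;\xi)_{c,k}-\phi(x_{\tilde a};\xi)_{c,k}$. Over the ancestors of $t$, the means $\mathbb E_\xi X_a$ telescope to $R_{x_t}^c(k/K)$. Hence

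$$(v_t)_{c,k}-R_{x_t}^c(k/K)=\sum_a\big(\operatorname{avg}X_a-\mathbb E_\xi X_a\big).$$

The function $X_a$ is determined before the dual batch of iteration $a$ is drawn. Centering each example at its own worker's mean therefore makes the right side a sum of martingale differences.

We have $|X_a|\le1/\pi$. Lemma B.1(1) and (6) give $\mathbb E_\xi X_a^2\le2M^2\eta\ell_a/\pi$. This also holds for $a=0$, since $\mathbb E_\xi X_0^2\le1/\pi$. By (6) and Lemma A.3, the differences are bounded by $2\eta/J^2$, and their conditional variances sum to at most $4M^2\eta^2/J$.

Apply Lemma A.1 and take a union bound over the $2(K+1)\le6e^J$ pairs $(c,k)$. For $z\ge20M^2$,

$$\Pr(Z_t\ge1+z)\le12\exp\Big(J-\frac{zJ}{10M^2}\Big)\le12\exp\Big(-\frac z{20M^2}\Big).$$

Thus $\mathbb EZ_t^2\le C$.

Since $p_{x_t}^c$ is $M$-Lipschitz and $\eta^{-1/2}\le K\le2\eta^{-1/2}$, linear interpolation gives

$$\|\hat R_t^c-R_{x_t}^c\|_\infty\le(Z_t-1)\eta+\frac M{K^2}\le MZ_t\eta,$$

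$$\|\hat p_t^c-p_{x_t}^c\|_\infty\le2K(Z_t-1)\eta+\frac MK\le4MZ_t\sqrt\eta.$$

Now (7) follows from Lemmas B.2 and B.4. Those lemmas are deterministic, so the dependence between $x_t$ and $y_t$ causes no difficulty. ∎

**Lemma B.6 (Primal estimator).** *For every $t<T$, we have $\mathbb E\|u_t-\nabla F(x_t)\|\le C\eta$.*

*Proof.* Let $W_a(\xi)=g(x_a,y_a;\xi)-g(x_{\tilde a},y_{\tilde a};\xi)$. Telescoping over the ancestors of $t$ gives

$$u_t-\mathbb E_\xi g(x_t,y_t;\xi)=\sum_a\big(\operatorname{avg}W_a-\mathbb E_\xi W_a\big).$$

The function $W_a$ is determined before the primal batch of iteration $a$ is drawn, so the summands are orthogonal in $L^2$.

For $a\ge1$, insert $g^*(x_a;\xi)$ and $g^*(x_{\tilde a};\xi)$ into $W_a$. Lemma B.3, (6) and (7) give

$$\mathbb E\,\mathbb E_\xi\|W_a\|^2\le\frac C\pi\big(\eta\,\mathbb EZ_a^2+\eta\ell_a+\eta\,\mathbb EZ_{\tilde a}^2\big)\le\frac{C\eta\ell_a}\pi.$$

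The final bound also holds for $a=0$, by (7), the last inequality of Lemma B.3 and $\eta\ell_0\ge1$.

By Lemma A.3 and (6), each summand has second moment at most $C\eta^2/J^2$. Hence $\mathbb E\|u_t-\mathbb E_\xi g(x_t,y_t;\xi)\|^2\le C\eta^2$. Adding the first bound in (7) proves the lemma. ∎

### B.2 Proof of Theorem 3.4

We have $|F|\le M$. Lemmas A.2, B.4 and B.6 give

$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(x_t)\|\le\frac{2M}{\eta T}+C\eta\le\frac C{\sqrt T}.$$

For each $0\le i<J$, exactly $T/2^{i+1}$ indices $1\le t<T$ have $\ell_t=2^i$. Thus $\sum_{t<T}\ell_t=T+JT/2$. Each worker draws

$$2\sum_{t<T}b_t\le2T+\frac{(J+2)J^2T^{3/2}}{\pi N}$$

examples. Corollary 3.5 follows by taking $T$ to be the least power of two above $C^2/\varepsilon^2$. ∎

## C Lower Bounds and Classification Accuracy

In the constructions below, $C$ denotes a universal constant.

### C.1 Important Conclusions

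Fix a smooth even function $\psi$ that is nondecreasing in $|z|$, equals $0$ for $|z|\le1/2$, and equals $1$ for $|z|\ge1$. For $z\in\mathbb R^n$, set $z_0=1$ and define

$$H_t(z)=\psi(z_{t-1})\big(\arctan z_t+2\operatorname{sgn}z_{t-1}\big),\qquad S_t(z)=\sum_{r\ge t}\psi(2z_r)^2,$$

$$H=\sum_{t=1}^nH_t,\qquad\Xi=\sum_{t=1}^n\big(1-\psi(S_t)\big)H_t.$$

Thus $H$ is a chain with links $H_t$, and $\Xi$ is its leading link. Let $z_{\le r}$ denote $z$ with all coordinates after the $r$-th set to zero.

**Lemma C.1.**

*(1) $|H|\le Cn$, $\|\nabla H\|\le C\sqrt n$ and $\|\nabla^2H\|\le C$. The same bounds hold for the sum of any subset of the links. Also $|\Xi|,\|\nabla\Xi\|,\|\nabla^2\Xi\|\le C$.*

*(2) If $|z_n|<1$, then $\|\nabla H(z)\|\ge1/2$.*

*(3) On the open set where $|z_t|<1/4$ for all $t>r$,*

$$(H-\Xi)(z)=(H-\Xi)(z_{\le r}),\qquad\Xi(z)=\Xi(z_{\le r+1}).$$

*Proof.* (1) Each link depends on two consecutive coordinates and has bounded derivatives of orders $0$, $1$ and $2$. This gives the bounds for sums of links.

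The $t$-th term of $\Xi$ and its derivatives vanish unless $|z_{t-1}|>1/2$ and $S_t<1$. At most one $t$ satisfies both conditions, because $|z_{t'-1}|>1/2$ forces $S_t\ge1$ for all $t<t'$. For that $t$, we have $\|\nabla S_t\|^2\le CS_t\le C$, and $\nabla^2S_t$ is diagonal with bounded entries. The product rule gives the bounds for $\Xi$.

(2) Let $t$ be the first index with $|z_t|<1$. Then $\partial_tH_t=(1+z_t^2)^{-1}\ge1/2$. If $t<n$, then $\partial_tH_{t+1}\ge0$, since $\psi'(z_t)\operatorname{sgn}z_t\ge0$ and $|\arctan|<2$.

(3) On this set, $H_t=0$ for $t>r+1$, every $S_t$ depends only on $z_{\le r}$, and $S_{r+1}=0$. So $H_{r+1}$ cancels in $H-\Xi$. ∎

**The instances.** Let $k\ge8$ be an integer, let $m=k^2$, and let $n\le m$. Write $x=(x_{q,t})_{q\in[m],t\in[n]}$ with blocks $x_{q,t}\in\mathbb R^D$. Draw independent vectors $\theta_{q,t}$ uniformly from $\{\pm D^{-1/2}\}^D$, and put $z_{q,t}=n\langle\theta_{q,t},x_{q,t}\rangle$. For a small universal constant $\gamma>0$, define

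$$f_0=\frac\gamma{mn}\sum_q(H-\Xi)(z_q),\qquad f_q=\frac\gamma n\,\Xi(z_q),\qquad\bar f=f_0+\frac1m\sum_qf_q=\frac\gamma{mn}\sum_qH(z_q).$$

Let $e$ be a unit vector, and let $e_q$ be its part in chain $q$. Lemma C.1(1) gives

$$|f_0|,\ \|\nabla f_0\|,\ \|\nabla^2f_0\|,\ \|\nabla^2\bar f\|,\ \|\nabla f_q\|\le C\gamma,\qquad|f_q|\le\frac{C\gamma}n,\qquad\|\nabla^2f_q\,e\|\le C\gamma n\|e_q\|.\tag{8}$$

The vectors $\nabla f_q$, $q\in[m]$, are mutually orthogonal. We take $\gamma$ small enough that $|f_0|+|f_q|\le1/8$.

Fix a smooth density $\varrho$ supported in $[1/8,7/8]$ and equal to a constant $\varrho_0\in[1,2]$ on $[1/4,3/4]$. All workers have the same distribution, with balanced labels. A negative example has a score $\zeta'$ that does not depend on $x$ and has a fixed smooth density supported in $[3/8,5/8]$. A positive example consists of independent $\zeta\sim\varrho$ and uniform $q\in[m]$. Its score is

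$$h=w+\chi(w)f_q(x),\qquad w=\zeta+f_0(x).$$

We use two choices of the parameters.

- The **ranking instance** has $n=k$ and $\chi\equiv1$.
- The **accuracy instance** has $n=k^2$ and $\chi(w)=1-\psi(k(w-1/2))$.

**Lemma C.2.** *Both instances satisfy Assumptions 3.1 and 3.2 with a universal $M$. In the ranking instance, AUROC equals $\varrho_0\bar f$ plus a constant. In the accuracy instance, $\operatorname{Acc}$ equals $\varrho_0\bar f/2$ plus a constant, so its gradient is $C$-Lipschitz.*

*Proof.* Only the positive class needs checking.

*Ranking instance.* By (8), $\|\nabla h\|\le C$ and

$$\mathbb E^+\|\nabla^2h\,e\|\le C+\frac{Cn}m\sum_q\|e_q\|\le C+\frac{Cn}{\sqrt m}\le C.$$

Integrating along a segment gives Assumption 3.1. The score has the additive form, so Assumption 3.2 holds.

The point $\zeta'-f_0-f_q$ always lies in $[1/4,3/4]$, where the distribution function of $\zeta$ is affine with slope $\varrho_0$. This gives the formula for AUROC.

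*Accuracy instance.* The function $\chi$ is supported in the window $|w-1/2|\le1/k$. There $w$ has density $\varrho_0$, so the window has probability at most $4/k$, independently of $q$.

Let $\Phi_q(w)=w+\chi(w)f_q$. We have $|\chi'|\le Ck$, $|\chi''|\le Ck^2$ and $|f_q|\le C\gamma/k^2$. For small $\gamma$, it follows that $1/2\le\Phi_q'\le3/2$ and $|\Phi_q''|\le C$. Differentiating the score gives

$$\nabla h=\Phi_q'\nabla f_0+\chi\nabla f_q,$$

$$\nabla^2h=\Phi_q'\nabla^2f_0+\Phi_q''\nabla f_0\nabla f_0^\top+\chi'\big(\nabla f_0\nabla f_q^\top+\nabla f_q\nabla f_0^\top\big)+\chi\nabla^2f_q.\tag{9}$$

The gradient and the first two terms of (9) are bounded. The last two terms vanish outside the window. Hence

$$\mathbb E^+\|\nabla^2h\,e\|\le C+\frac4k\Big(Ck+\frac{Cn}{\sqrt m}\Big)\le C,$$

which gives Assumption 3.1.

With $w_q=\Phi_q^{-1}(s)$, a change of variables gives

$$p_x^+(s)=\frac1m\sum_q\frac{\varrho(w_q-f_0)}{\Phi_q'(w_q)},\qquad j_x^+(s)=\frac1m\sum_q\Big[\varrho(w_q-f_0)\nabla f_0+\frac{\varrho_0\,\chi(w_q)}{\Phi_q'(w_q)}\nabla f_q\Big].$$

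All terms are bounded. All are $C$-Lipschitz in $s$ except the coefficients of $\nabla f_q$, which are $Ck$-Lipschitz. By orthogonality, the average of those terms is Lipschitz with constant $Ck/\sqrt m=C$. This gives Assumption 3.2.

For small $\gamma$ we have $|f_q|\le1/(2k)$, so $\Phi_q(1/2-f_q)=1/2$. Thus $h>1/2$ exactly when $\zeta>1/2-f_0-f_q$. This gives the formula for $\operatorname{Acc}$. ∎

Call an evaluation *informative* if its example is positive and $w$ lies in the support of $\chi$.

**Lemma C.3.** *Fix a dimension-free algorithm, and let $D$ be large enough. With probability at least $3/4$ over $\theta$, the examples and the algorithm, one of the following holds: the algorithm makes more than $mn/2$ informative evaluations, or its output satisfies $\|\nabla\bar f\|\ge\gamma/(3\sqrt m)$.*

*Proof.* Run the algorithm, with the same randomness and examples, against a simulated oracle. The simulator keeps counters $r_q$, initially zero. It answers each query as follows.

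1. It computes $f_0$, and hence $w$, with each $z_q$ replaced by $(z_q)_{\le r_q}$.
2. If the query is informative for this $w$ and the example has index $q$, it increases $r_q$ by one, up to a maximum of $n$. It then computes $f_q$ from $(z_q)_{\le r_q}$.
3. It returns the value and gradient of the resulting score. An uninformative query does not need $f_q$.

The simulator has never used the vectors $\theta_{q,t}$ with $t>r_q$. Conditional on the run so far, they are therefore still independent and uniform. Let $\Lambda$ bound the norms of the algorithm's points. At the next query or at the output, Hoeffding's inequality gives, for each such pair $(q,t)$,

$$\Pr(|z_{q,t}|\ge1/4)\le2\exp\Big(-\frac D{32n^2\Lambda^2}\Big).$$

Neither $\Lambda$ nor the bound on the number of queries depends on $D$. So for large $D$, with probability at least $3/4$ none of these events occurs.

In that case, Lemma C.1(3) shows by induction that every simulated answer equals the true answer. The two runs coincide and have the same informative evaluations. If there are at most $mn/2$ of these, at least $m/2$ chains end with $r_q<n$. Each such chain has $|z_{q,n}|<1/4$ at the output. Lemma C.1(2) gives

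$$\|\nabla\bar f\|^2=\frac{\gamma^2}{m^2}\sum_q\|\nabla H(z_q)\|^2\ge\frac{\gamma^2}{8m}.\qquad∎$$

### C.2 Proof of Theorem 3.7

Put $k=\lfloor\gamma/(13\varepsilon)\rfloor$, which is at least $8$ when $c_0$ is small.

**(a)** Use the ranking instance. Suppose the algorithm makes at most $mn/2=k^3/2$ evaluations. By Lemmas C.2 and C.3, its output has

$$\mathbb E\|\nabla F\|\ge\frac34\cdot\frac\gamma{3k}>\varepsilon.$$

This is an average over $\theta$, so it holds for some fixed $\theta$.

**(b)** Use a single chain of length $n=k^2$, with $z_t=k\langle\theta_t,x_t\rangle$ for blocks $x_t\in\mathbb R^D$. Labels and negative examples are as before. On worker $i$, a positive example has score

$$h=\zeta+\frac{\gamma\,a_i}{k^2}\sum_{t\equiv i\ (\mathrm{mod}\ 2)}H_t(z),\qquad a_i=\frac N{\#\{i'\in[N]:i'\equiv i\ (\mathrm{mod}\ 2)\}}\le3.$$

By Lemma C.1(1), the term added to $\zeta$ has value, gradient and Hessian bounded by $C\gamma$. The score has the additive form, so both assumptions hold. As in Lemma C.2, the pooled AUROC is $\varrho_0\gamma k^{-2}H(z)$ plus a constant. Its gradient has norm at least $\gamma/(2k)$ whenever $|z_n|<1$.

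Consider a simulator that, in round $r$, drops all links $H_t$ with $t>r$. Among the hidden vectors, the information shared before round $r$ depends only on $\theta_1,\dots,\theta_{r-1}$. There are two kinds of worker in round $r$.

- A worker with the parity of $r+1$ receives answers that involve only these vectors. Its queries are independent of $\theta_t$ for $t\ge r$, and its dropped links have $t\ge r+1$.
- A worker with the parity of $r$ may also learn $\theta_r$. Its queries are independent of $\theta_t$ for $t\ge r+1$, and its dropped links have $t\ge r+2$.

In both cases the query is independent of $\theta_{t-1}$ for every dropped link $H_t$. After fewer than $n$ rounds, the output is independent of $\theta_n$.

For large $D$, the Hoeffding bound shows that with probability at least $3/4$ all the corresponding coordinates are below $1/4$ in absolute value. Every dropped link then vanishes near its query, so the simulation is exact, and the output has $|z_n|<1$. Fewer than $k^2$ rounds therefore give $\mathbb E\|\nabla F\|\ge3\gamma/(8k)>\varepsilon$ for some fixed $\theta$. ∎

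### C.3 Proof of Theorem 3.8

**(a)** By Lemma B.1, $\nabla\operatorname{Acc}(x)=\pi_+j_x^+(1/2)-\pi_-j_x^-(1/2)$. Identify the labels with $\pm1$. For $\eta\le1/2$, consider the estimator

$$\frac{c(\xi)}{2\eta}\,\mathbf 1\{|h(x;\xi)-1/2|\le\eta\}\,\nabla h(x;\xi).$$

By Assumption 3.2, its bias is at most $M\eta$ and its second moment is at most $M^3/(2\eta)$. Let $u_t$ be its average at $x_t$ over $\lceil\eta^{-3}/N\rceil$ fresh examples per worker. Lemma A.3 gives $\mathbb E\|u_t-\nabla\operatorname{Acc}(x_t)\|=O(\eta)$.

Take $T=\lceil\eta^{-2}\rceil$ normalized steps of length $\eta$ and return a random iterate. By Lemma A.2 it is $O(\eta)$-stationary. Choose $\eta=\Theta(\varepsilon)$.

**(b)** Use the accuracy instance with $k=\lfloor\gamma/(13\varepsilon)\rfloor$, so that $mn/2=k^4/2$. If the algorithm makes at most $k^4/2$ evaluations, Lemmas C.2 and C.3 give $\mathbb E\|\nabla\operatorname{Acc}\|\ge\gamma/(8k)>\varepsilon$.

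Now suppose the algorithm is one-pass and makes at most $k^5/32$ evaluations. Each query point is chosen before the corresponding $\zeta$ is drawn, so each evaluation is informative with probability at most $4/k$. The expected number of informative evaluations is thus at most $k^4/8$. By Markov's inequality, their number exceeds $k^4/2$ with probability at most $1/4$.

Lemma C.3 then gives $\|\nabla\bar f\|\ge\gamma/(3k)$ with probability at least $1/2$. Hence $\mathbb E\|\nabla\operatorname{Acc}\|\ge\gamma/(12k)>\varepsilon$. In both cases the bound holds for some fixed $\theta$. ∎

**Remark C.4.** Accuracy remains harder than AUROC if Assumption 3.1 is strengthened to mean-square smoothness. Take $m=k^3$ in the accuracy instance, so that $\|\nabla f_0\|^2\le Cn/m=C/k$. Applied to a unit vector, the last two terms of (9) then have second moments at most $Ck^{-1}\cdot k^2\cdot k^{-1}$ and $Ck^{-1}n^2/m$, and both are bounded. With $\varepsilon\asymp m^{-1/2}$, the same proof gives $\Omega(\varepsilon^{-10/3})$ evaluations in general and $\Omega(\varepsilon^{-4})$ for one-pass algorithms.
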